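# A Phase Transition for Exact Covariate Selection in Joint Latent Space Models of Sparse Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Surveys of social and contact networks often record many covariates but only a few ties per person. The ties then cannot locate individuals consistently in a latent space, and it is unclear which covariates can be shown to depend on that space. We find the order of the smallest effect size that permits exact selection. We study the joint inner-product latent space model with $n$ nodes, bounded average degree and $q\to\infty$ binary covariates, where $\log q=o(n/\log^2n)$. Positions and sociabilities may follow any fixed bounded distribution with nonsingular position covariance. The minimax boundary is $(\log q/n)^{1/4}$ below a critical density and $(\log q/n)^{1/2}$, the rate for observed positions, above it. The critical density stays bounded but may depend on $n$, and we characterize when it tends to zero. Along subsequences, and at all but finitely many densities, we also obtain the boundary in each direction of the latent space when the number of active covariates is fixed. One procedure attains these rates without knowing the latent distribution, although we do not show that it can be computed efficiently. The lower bounds rest on a gap theorem: in the same setting, a latent direction that cannot be weakly recovered has correlation $O_p(n^{-1/4})$ with every estimator built from the network.

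## 1. Introduction

In network studies in epidemiology and the social sciences, a typical respondent names a handful of contacts and answers a long questionnaire. Investigators want to know which answers are related to the mechanism that forms ties, and how large a study must be to find them.

Latent space models describe this mechanism through unobserved node positions (Hoff et al., 2002). In the joint model of Zhang et al. (2022), the same positions also generate the covariates. Crenshaw et al. (2026) proposed selecting covariates in this model by penalized regression on estimated positions. They bounded the prediction error in terms of the largest position error and asked for conditions under which exact support recovery is achievable. Related methods test or screen covariates against estimated positions or leading eigenvectors (Fosdick and Hoff, 2015; Fuchs-Kreiß and Levin, 2025; Shen and Wang, 2025).

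Networks of bounded average degree are best understood for block models. Two symmetric communities can be weakly recovered exactly above the Kesten–Stigum threshold (Mossel et al., 2015, 2018; Massoulié, 2014), and covariates shift this threshold (Deshpande et al., 2018; Lu and Sen, 2020). Closest to our work, Mossel et al. (2024) showed that a block model with equal expected degrees is contiguous to an Erdős–Rényi graph at every density below its weak recovery threshold. Their argument uses the near-orthogonality of posterior samples in that regime.

Two obstacles separate these results from the selection problem. First, at bounded degree a positive fraction of nodes are isolated, so a guarantee that needs the network to locate every node accurately does not apply. Second, in a general latent space model the posterior is informative at every density. Degrees reveal something about sociability, and one direction may be recoverable while another is not. A lower bound must show that the recoverable features disclose almost nothing about the others.

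We prove this by showing that, at almost every density, the posterior is a strictly stable fixed point of belief propagation in the unrecoverable directions. The reduction to belief propagation uses the pinning lemma and the cavity method (Montanari, 2008; Coja-Oghlan et al., 2018; Dominguez and Mourrat, 2024). We do not need the fixed point to be unique, a property established for two symmetric communities by Yu and Polyanskiy (2022). Our use of a differential inequality and a finite-depth criterion is inspired by sharpness proofs in percolation (Aizenman and Barsky, 1987; Duminil-Copin and Tassion, 2016).

There are three main results, all for bounded latent distributions and away from critical densities. First, the minimax selection boundary has exponent $1/4$ or $1/2$, with a single transition between them. Second, along subsequences we identify the quantity that measures the strength of an individual covariate, and give a procedure that adapts to it. Third, we characterize the latent distributions for which the slow phase exists.

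## 2. Model

### 2.1 Model Set Up and Notation

Node $i$ has an unobserved type $X_i=(\alpha_i,Z_i)\in\mathbb R\times\mathbb R^k$, consisting of a sociability and a position. Types are drawn independently from a fixed distribution $F$. Given the types, all edges and covariates are independent, with

$$\operatorname{logit}\operatorname{pr}(A_{ii'}=1\mid X)=\log(t/n)+\alpha_i+\alpha_{i'}+Z_i^\top Z_{i'}\qquad(i<i'),\tag{1}$$

$$\operatorname{logit}\operatorname{pr}(Y_{ij}=1\mid X)=\gamma_j+Z_i^\top\beta_j\qquad(j=1,\dots,q).$$

The density $t>0$ is fixed, while $q$, $\gamma$ and $\beta$ may depend on $n$. Write

$$\kappa(x,x')=\exp(\alpha+\alpha'+z^\top z').$$

The average degree tends to $t\,E\kappa(X_1,X_2)$. The active set is $S=\{j:\beta_j\ne0\}$, and $s=|S|$. We put $\rho_n=(\log q/n)^{1/2}$.

### 2.2 Estimation

The procedure takes the union of two screens. It is given $k$ and a bound $B$ on $t$, $|\alpha_i|$ and $\|Z_i\|$.

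**Edge Screening.** The first screen is a version of the statistic of Moran (1950),

$$T_j=\sum_{i,i'}A_{ii'}(Y_{ij}-\bar Y_j)(Y_{i'j}-\bar Y_j).$$

**Score Screening.** The second correlates each covariate with random node scores. Fix a prior that charges every point of a countable dense set of pairs $(t,F)$ obeying the bound $B$, with $F$ finitely supported. Generate one score as follows.

1. Draw $\eta$ uniformly from $(0,1)$, an integer $N\geq1$ with probability $2^{-N}$, and independent uniform nodes $i_1,\dots,i_N$.
2. Assign each edge independently to a training graph with probability $\eta$, and otherwise uniformly to one of $N$ graphs $A^{(1)},\dots,A^{(N)}$.
3. Compute the posterior mean $\widehat K_{ii'}$ of $t\kappa(X_i,X_{i'})$, treating the training edges as Poisson counts with means $\eta t\kappa(X_i,X_{i'})/n$.
4. Set $h_i=\prod_{l=1}^N\sum_{i'}A^{(l)}_{ii'}\widehat K_{i'i_l}$, and then subtract the average of the $h_i$.

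**Algorithm 1.** *Adaptive covariate selection.*

> **Input:** $A$, $Y$, $k$, $B$.
>
> Generate $q$ scores independently.
>
> Select $j$ if $T_j>C_0\|A\|_F(\log q)^{1/2}$, where $C_0$ is a large absolute constant.
>
> Also select $j$ if $|\sum_ih_iY_{ij}|>2\|h\|(\log q)^{1/2}$ for some score $h$.
>
> **Output:** the selected set $\widehat S$.

## 3. Theoretical Results

We first give the worst-case boundary and then resolve it by direction. All proofs are in the appendix.

### 3.1 The Minimax Boundary

**Assumption 1 (Bounded parameters).** The quantities $t$, $|\alpha_i|$, $\|Z_i\|$, $|\gamma_j|$ and $\|\beta_j\|$ are at most $B$.

**Assumption 2 (Nondegenerate positions).** $EZ_i=0$, and $EZ_iZ_i^\top$ is nonsingular.

**Assumption 3 (Number of covariates).** $q\to\infty$ and $\log q=o(n/\log^2n)$.

The distribution $F$ may be discrete or continuous, and $\alpha_i$ may depend on $Z_i$. Define the minimax risk

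$$\mathcal R_n(b)=\inf_{\widetilde S}\ \sup\Big\{\operatorname{pr}(\widetilde S\ne S):\ \min_{j\in S}\|\beta_j\|\ge b\Big\}.$$

The supremum is over $(\gamma,\beta)$, and the selector $\widetilde S$ may use $F$ and $t$. We say that *the boundary is* $\epsilon_n$ if $\mathcal R_n(b_n)\to0$ whenever $b_n/\epsilon_n\to\infty$, and $\mathcal R_n(b_n)\to1$ whenever $b_n/\epsilon_n\to0$.

**Theorem 1 (Selection Boundary).** *Under Assumptions 1–3 there is a sequence $t_n^*$, depending only on $F$ and with $\limsup t_n^*<\infty$, such that the following hold along any sequence of network sizes.*

*(a) If $t<\liminf t_n^*$, the boundary is $(\log q/n)^{1/4}$, and edge screening attains it.*

*(b) If $t>\limsup t_n^*$, the boundary is $(\log q/n)^{1/2}$, and Algorithm 1 attains it.*

Thus a large enough constant degree gives the same rate as observing the positions. As in the sharp threshold theorem of Friedgut (1999), the threshold is allowed to depend on $n$.

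### 3.2 Accounting for the Direction of the Effect

**Theorem 2 (Directional Boundary).** *Under Assumptions 1–3, every sequence of network sizes has a subsequence along which the following holds. There are subspaces $V(t)\subseteq\mathbb R^k$, increasing in $t$, equal to $\mathbb R^k$ for large $t$, and not depending on $q$, $\gamma$ or $\beta$. Let $t$ be any density other than the at most $k$ jump points of $V$. Let $P_V$ be the projection onto $V(t)$, and put*

$$\Delta(\beta)=\|P_V\beta\|+\|\beta\|^2.$$

*(a) If $\min_{j\in S}\Delta(\beta_j)/\rho_n\to\infty$, then Algorithm 1 satisfies $\operatorname{pr}(\widehat S=S)\to1$, whatever the size of $S$.*

*(b) Let $s\ge1$ be fixed and all intercepts be equal. Assign $s$ known nonzero coefficient vectors to distinct, uniformly random columns. If $\max_{j\in S}\Delta(\beta_j)/\rho_n\to0$, then $\operatorname{pr}(\widetilde S=S)\to0$ for every selector $\widetilde S$.*

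*(c) If $u\perp V(t)$, then for every possibly randomized $h=h(A)\in\mathbb R^n$ with $\|h\|^2\le n$,*

$$\frac1n\sum_ih_i\,u^\top Z_i=O_p(n^{-1/4}).$$

*For every other $u$, there is such an $h$ for which this average does not tend to zero in probability.*

Part (c) identifies $V(t)^\perp$ as the set of directions that cannot be weakly recovered. We call $V(t)$ the visible subspace. Along these subsequences, $t_n^*$ converges to $\inf\{t:V(t)=\mathbb R^k\}$.

Failure of weak recovery says only that certain correlations are $o(1)$. That would be compatible with any exponent between $1/4$ and $1/2$. Most of the proof is devoted to improving this $o(1)$ to a polynomial bound.

### 3.3 Existence of the Slow Phase

Let $\mathcal A_0$ be the smallest uniformly closed algebra of functions on the support of $F$ that contains the constants and is closed under $g\mapsto\int\kappa(\cdot,x)g(x)F(dx)$. It contains the expected degree of a node, the expected total degree of its neighbours, and so on. Put

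$$V_0=\{E\,Z_1g(X_1):g\in\mathcal A_0\}.$$

**Proposition 1.** *In Theorem 2, $V(t)\supseteq V_0$ for all $t>0$, with equality when $t<1/\max\kappa$. Hence $t_n^*\to0$ if $V_0=\mathbb R^k$, and $\liminf t_n^*\ge1/\max\kappa$ otherwise.*

## 4. Examples

**Symmetric positions.** Suppose that $F$ is invariant under $(\alpha,z)\mapsto(\alpha,Oz)$ for an orthogonal matrix $O\ne I$. Every function in $\mathcal A_0$ is then invariant, so $O$ fixes $V_0$ pointwise and both phases occur. This covers two equally likely, bounded spherical clusters of the same shape with independent sociabilities, a bounded analogue of the simulation design of Crenshaw et al. (2026).

**Two rates in one network.** Let $k=2$. Suppose that $F$ is invariant under a sign change of the second coordinate, and that the first coordinate is correlated with expected degree. For small $t$, $V(t)$ is the first axis. A single active covariate then has boundary $(\log q/n)^{1/2}$ if it loads on the first axis and $(\log q/n)^{1/4}$ if it loads on the second.

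**Two groups.** Let $k=1$, $\alpha_i=0$ and $Z_i=\pm a$ with equal probabilities. Up to vanishing total variation, (1) is the block model with connection probabilities $c_\pm/n$, where $c_\pm=te^{\pm a^2}$. Weak recovery is possible there if and only if $(c_+-c_-)^2>2(c_++c_-)$ (Mossel et al., 2015, 2018; Massoulié, 2014). Theorem 2(c) therefore gives $t_n^*\to\cosh(a^2)/\sinh^2(a^2)$.

## 5. Discussion

For the bounded-degree model, these results answer the support recovery question of Crenshaw et al. (2026) at the level of rates. They also bear on study design. Finding effects of size $b$ takes on the order of $b^{-4}\log q$ nodes below the critical density and $b^{-2}\log q$ nodes above it. Recording a constant factor more ties per respondent can therefore change the order of the required sample size.

The results have several limits. We do not obtain leading constants, and we make no claim at the critical densities. We neither prove that $t_n^*$ converges in general nor give a general formula for it. The lower bound uses a fixed number of active covariates. That suffices for the minimax result, but a growing number of active covariates can help to identify one another. Finally, edge screening takes linear time, whereas score screening requires a posterior mean that we do not know how to compute in polynomial time.

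## Appendix 1

Sections A.1–A.3 describe the posterior, and Section A.4 proves the central bound, Proposition 2. Sections A.5–A.7 deduce the stated results. Constants $c,C>0$ do not depend on $n$ and may change from line to line.

### A.1 Model Notation and Auxiliary Observations

**Poisson version.** Put $\kappa_{ii'}=\kappa(X_i,X_{i'})$. Given $X$, let each pair receive edges at rate $\kappa_{ii'}/n$, and let $A_t$ be the multigraph at time $t$. Given $X$, it has no multiple edge with probability at least $c$, and conditionally on that event it has law (1). Probabilities under (1) are therefore at most $C$ times those for $A_t$, and it suffices to work with $A_t$. Thinning $A_t$ produces $A_{t'}$ for any $t'<t$.

**Feature space.** The kernel $\kappa$ is continuous, positive and positive semidefinite on the compact support $\mathcal X$ of $F$. Let $\mathcal H$ be its reproducing kernel Hilbert space and $\varphi(x)=\kappa(x,\cdot)$, so that $g(x)=\langle g,\varphi(x)\rangle$ for $g\in\mathcal H$. Write $\varphi_i=\varphi(X_i)$ and $D=\int\varphi\,dF$.

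The closed convex hull $\mathcal K$ of $\varphi(\mathcal X)$ is compact, and $c\le\langle\xi,\xi'\rangle\le C$ on $\mathcal K$. Laws on $\mathcal K$ form a compact space under the quadratic Wasserstein distance $d_2$. Norms of operators are Hilbert–Schmidt norms unless marked "op".

**Pins and labels.** Let $n_1=\lceil n^{1/2}\rceil$, and draw $n_0$ uniformly from $\{n_1+1,\dots,2n_1\}$. Sample $n_0$ nodes with replacement and reveal their types. We call these observations pins. Let $\mathcal O_t$ consist of the pins and the edges up to time $t$.

Changing $X_i$ changes the likelihood of $A_t$ by a factor of at most $C^{1+\deg i}$. The pins therefore change the marginal likelihood of $A_t$, and the posterior density of the unpinned types, by a factor of at most $e^{\Upsilon}$, where

$$\Upsilon=C\sum_{i\text{ pinned}}(1+\deg i),\qquad E\Upsilon^2=O(n).\tag{A1}$$

*Labels of strength* $\delta\le1/2$ are additional conditionally independent observations $y_i$ from a finite set, with probabilities $p(y)\{1+\epsilon(y,X_i)\}$, where $p$ is a probability vector and $|\epsilon|\le\delta$.

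**Posterior quantities.** Define

$$\xi_i=E(\varphi_i\mid\mathcal O_t),\qquad K_{ii'}=E(\kappa_{ii'}\mid\mathcal O_t),\qquad\Gamma_{ii'}g=\operatorname{cov}\{\varphi_i,g(X_{i'})\mid\mathcal O_t\},$$

$$\widehat M=\frac1n\sum_i\xi_i\otimes\xi_i,\qquad M_n(t)=E\widehat M,\qquad\Sigma_n(t)=\operatorname{cov}\{E(Z_1\mid\mathcal O_t)\}.$$

Let $\widehat Q$ be the empirical law of the $\xi_i$. By Jensen's inequality, its mean is within $Cn^{-1/2}$ of $D$ in $L^2$. A superscript $y$ indicates that we also condition on labels. The nodes are always exchangeable.

The functions $M_n$ and $\Sigma_n$ increase with $t$ and take values in fixed sets that are compact in trace norm. By Helly's theorem, every sequence of sizes has a subsequence along which $M_n(t)\to M(t)$ and $\Sigma_n(t)\to\Sigma(t)$ for all $t>0$. We call such a subsequence *regular* and work along one. Put

$$W(t)=\overline{\operatorname{range}}\,M(t),\qquad V(t)=\operatorname{range}\Sigma(t).$$

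**Lemma 1 (Pinning).** *Let $i_0,\dots,i_N$ be independent uniform nodes, regarded as known. With or without labels,*

$$E\big\|E(\varphi_{i_0}\mid\mathcal O_t,X_{i_1},\dots,X_{i_N})-\xi_{i_0}\big\|^2\le CNn^{-1/2}.$$

*Proof.* Let $f(m)$ be the value of $E\|\xi_{i_0}\|^2$ with exactly $m$ pins. It is increasing and bounded. The left side equals $E\{f(n_0+N)-f(n_0)\}$, which telescopes to at most $CN/n_1$. ∎

Taking $N=1$ gives

$$n^{-2}\sum_{i,i'}E\big(K_{ii'}-\langle\xi_i,\xi_{i'}\rangle\big)^2\le Cn^{-1/2}.\tag{A2}$$

### A.2 Approximation by a Tree

For $r\ge1$ and a law $Q$ on $\mathcal K$, define an experiment $\mathsf T_r(Q)$, with expectation $E_r^Q$, as follows.

- The root $o$ has type $x_o\sim F$.
- A node $v$ at depth less than $r-1$ has children whose types form a Poisson process of intensity $t\kappa(x_v,x)F(dx)$.
- A node $v$ at depth $r-1$ has leaves whose marks $\zeta\in\mathcal K$ form a Poisson process of intensity $t\zeta(x_v)Q(d\zeta)$.

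We observe the randomly ordered shape $\tau$ and the marks. Suppose that $\tau$ has $n_\tau$ typed nodes, called inner nodes, and $N$ leaves, and put $|\tau|=n_\tau+N$. Let $d_v$ be the number of offspring of $v$, and let $v(l)$ be the parent of leaf $l$. The density of the experiment with respect to $F^{n_\tau}\otimes Q^N$ is $c_\tau k_\tau(x,\zeta)$, where

$$c_\tau=\prod_v\frac{t^{d_v}}{d_v!},\qquad k_\tau(x,\zeta)=\prod_ve^{-tD(x_v)}\prod_{\text{inner edges }vv'}\kappa(x_v,x_{v'})\prod_{l=1}^N\zeta_l(x_{v(l)}),$$

except that at depth $r-1$ the function $D$ is replaced by the mean of $Q$. Put $H_\tau=\int k_\tau\,dF^{n_\tau}$. We have $C^{-|\tau|}\le k_\tau\le C^{|\tau|}$. Induction on $r$ shows that $\sum_\tau c_\tau C^{|\tau|}<\infty$ for every $C$.

We use $\xi_v$ and $\Gamma_{ov}$ also for posterior means and covariances in the tree. Let $\Psi_rQ$ be the law of $\xi_o$, which has mean $D$. By Bayes' rule, a subtree informs its parent only through its own root mean. Hence the first $r$ generations of $\mathsf T_{r+r'}(Q)$, with their posterior, are distributed as in $\mathsf T_r(\Psi_{r'}Q)$.

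A *local statistic* is a function $\Phi(\tau,\nu)\ge0$ of the shape and of the posterior $\nu$ of the inner types. We require it to be bounded by $C^{|\tau|}$ and $C^{|\tau|}$-Lipschitz in $\nu$ for total variation. Put $\Phi(Q)=(E_r^Q\Phi^2)^{1/2}$. This is the $L^2$ norm of $\Phi H_\tau^{1/2}$ under $\sum_\tau c_\tau Q^N$, so coupling the marks shows that it is $d_2$-Lipschitz in $Q$.

In the network, let $\mathcal E$ be the event that the nodes within distance $r-1$ of node 1 induce a tree and are unpinned. Then $\operatorname{pr}(\mathcal E^c)=O(n^{-1/2})$. On $\mathcal E$, regard the edges leaving this tree as leaves, and let $\Phi_n$ be $\Phi$ evaluated at its shape and its actual posterior. Off $\mathcal E$, put $\Phi_n=0$.

**Lemma 2 (Cavity approximation).** *Fix $r$, $\Phi$ and a $d_2$-Lipschitz function $\omega$. For all labels of strength $\delta\geq0$, with $\Phi_n$ computed using the labels,*

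$$\Big|\big\|\omega(\widehat Q^y)\Phi_n\big\|_{L^2}-\big\|\omega(\widehat Q^y)\Phi(\widehat Q^y)\big\|_{L^2}\Big|\le Ce_n,\qquad e_n=\delta+n^{-1/4}.$$

*Proof.* We drop the superscript $y$. A shape has probability at most $c_\tau C^{|\tau|}$ in both experiments, so shapes with $n_\tau>n/2$ can be ignored.

**Step 1: Change of Measure.** Fix $\tau$. Under a reference law $E_0$, let the following be independent:

- a network on the $n-n_\tau$ outer nodes, with the same edge rates and its own $n_0$ pins and labels;
- inner types drawn from $F$ and inner labels drawn from $p$;
- uniform outer endpoints $i_1,\dots,i_N$ for the leaves.

Sum the Poisson likelihood over the identities of the inner nodes. After renaming nodes, the true law restricted to $\mathcal E$ and shape $\tau$ has density $c_\tau L$ with respect to the reference law, where

$$L=k_\tau(x,\varphi_{i_1},\dots,\varphi_{i_N})\,\Omega\,\chi,\qquad\chi=(1-n_\tau/n)^{n_0}\prod_{m<n_\tau}(1-m/n).$$

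Here $k_\tau$ uses $D$ at every depth. The factor $\chi$ is observable, and $0\le1-\chi\le Cn_\tau^2n^{-1/2}$.

The factor $\Omega$ collects the inner label likelihood ratios and the ratio of $\exp\{-(t/n)\sum\kappa_{ii'}\}$, summed over pairs that meet the inner nodes, to $\prod_ve^{-tD(x_v)}$. It lies between $C^{-|\tau|}$ and $C^{|\tau|}$. The law of large numbers in $\mathcal H$ gives $E_0\sup_x(\Omega-1)^2\le C^{|\tau|}e_n^2$.

**Step 2: Factorization.** Let $\xi_i'$ and $\widehat Q'$ be computed from the outer network alone, and let $\mathcal O$ denote all the observations. Replace the $\varphi_{i_l}$ by $\xi'_{i_l}$ one at a time and apply Lemma 1. This gives

$$E_0\sup_x\big|E_0(L/\chi\mid\mathcal O,x)-k_\tau(x,\xi'_{i_1},\dots,\xi'_{i_N})\big|^2\le C^{|\tau|}e_n^2.$$

Replacing $D$ by the mean of $\widehat Q'$ at depth $r-1$ preserves this bound.

Apart from $\Omega$, the density $L$ involves the outer types only through $X_{i_1},\dots,X_{i_N}$. Tilting by such a function moves the posterior mean of $\varphi_i$ by at most

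$$C^{|\tau|}E_0\big\{\|E_0(\varphi_i\mid\mathcal O,X_{i_1},\dots,X_{i_N})-\xi_i'\|\ \big|\ \mathcal O\big\}.$$

Averaging over $i$ and using Lemma 1 again,

$$E_0\,d_2(\widehat Q,\widehat Q')^2\le C^{|\tau|}e_n^2.\tag{A3}$$

**Step 3: Comparison of Norms.** The first norm in the lemma is the $L^2$ norm of $\omega(\widehat Q)\Phi_n\{E_0(L\mid\mathcal O)\}^{1/2}$ under $\sum_\tau c_\tau E_0$. By Step 2, we may replace this function, at cost $Ce_n$, by $\omega(\widehat Q')\Phi H_\tau^{1/2}$ computed in the tree with marks $\xi'_{i_l}$. Given the outer observations, these marks are independent draws from $\widehat Q'$.

It remains to replace $\widehat Q'$, whose law depends on $n_\tau$, by $\widehat Q$. Summing (A3) over shapes with $r=1$ shows that deleting one node, and redrawing any pins on it, moves the empirical law by $Ce_n$ in $L^2$. The same argument applies at each network size between $n/2$ and $n$. Thus $\widehat Q'$ and $\widehat Q$ can be coupled at $L^2$ distance $Cn_\tau e_n$, and the replacement costs a further $Ce_n$. ∎

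### A.3 The Visible Subspace

**Lemma 3.** *(a) For any labels $y$, and also for $y=X$,*

$$\frac{d}{dt}\,\frac1nI(y;A_t\mid\mathrm{pins})\ge c\,\|M_n^y(t)-M_n(t)\|^2-Cn^{-1/4},$$

*where $I$ is mutual information and the constants depend only on $F$.*

*Now let $t$ be a continuity point of $M$.*

*(b) As $\delta\to0$, $\limsup_n\sup E\|\xi_1^y-\xi_1\|^2\to0$, the supremum being over labels of strength $\delta$.*

*(c) $\widehat M\to M(t)$ in probability.*

*Proof.* **Part (a).** A pair receives edges at rate $K_{ii'}/n$ given $\mathcal O_t$, and at rate $K^y_{ii'}/n$ given $y$ as well. The derivative therefore equals

$$\frac{n-1}{2n}E\Big(K_{12}^y\log\frac{K_{12}^y}{K_{12}}\Big)\ge cE(K^y_{12}-K_{12})^2=c\{E(K_{12}^y)^2-EK_{12}^2\}.$$

By (A2), the last difference is $E\|\widehat M^y\|^2-E\|\widehat M\|^2+O(n^{-1/4})$. Both $\widehat M$ and $E(\widehat M^y\mid\mathcal O_t)-\widehat M$ are positive semidefinite, so their inner product is nonnegative. Jensen's inequality then gives

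$$E\|\widehat M^y\|^2-E\|\widehat M\|^2\ge\|M_n^y-M_n\|^2.$$

**Part (b).** The information in (a) is at most $I(y;X)\le n\delta^2$. Hence some $t'\in[t,t+\delta]$ has $\|M_n^y(t')-M_n(t')\|^2\le C\delta+o(1)$. By compactness, the trace of this difference is also small. Monotonicity gives

$$E\|\xi_1^y-\xi_1\|^2\le\operatorname{tr}\{M_n^y(t')-M_n(t')\}+\operatorname{tr}\{M_n(t+\delta)-M_n(t)\},$$

and the last term is small by continuity.

**Part (c).** Take $g\in\mathcal H$ with $|g|\le1$, and labels $y_i=\pm1$ with conditional means $\delta g(X_i)$. Let $nG$ be the log likelihood ratio of $y$ given $\mathcal O_t$ against the uniform law. A sign with mean $m$ has divergence between $m^2/2$ and $(m^2+m^4)/2$ from a uniform sign. The chain rule and Jensen's inequality give

$$\langle g,\widehat Mg\rangle\le2\delta^{-2}E(G\mid\mathcal O_t)\le(1+\delta^2)\langle g,E(\widehat M^y\mid\mathcal O_t)g\rangle.\tag{A4}$$

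We claim that $\operatorname{var}(nG)=O(n)$. By (A1) we may omit the pins. Then $nG$ changes by at most $C$ when one edge or one label changes, so the Poincaré inequality gives variance $O(n)$ given $X$. By coupling, $E(nG\mid X)$ changes by at most $C$ when one type changes, so it also has variance $O(n)$.

The middle term of (A4) therefore concentrates. By (b), the two outer terms are close in $L^1$ when $\delta$ is small. Thus $\langle g,\widehat Mg\rangle$ concentrates for each $g$, and compactness completes the proof. ∎

**Lemma 4 (Invariance).** *Let $t$ be a continuity point of $M$, and let $\mathcal A(t)$ be the uniformly closed algebra generated by $1$ and $W(t)$. Then*

$$\int\varphi g\,dF\in W(t)\quad\text{for all }g\in\mathcal A(t),\qquad V(t)=\Big\{\int zg\,dF:g\in\mathcal A(t)\Big\}.$$

*Proof.* For continuous $f$, let $\Phi$ be the absolute posterior mean of $f(x_o)$, with $r=1$. By Lemma 3(c), every limit law of $\widehat Q$ is carried by laws $Q$ with mean $D$ and second moment $M(t)$. The support of each such $Q$ spans a dense subspace of $W(t)$. By multilinearity, $\Phi(Q)=0$ if and only if

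$$\int fe^{-tD}w_1\cdots w_N\,dF=0\qquad\text{for all }N\ge0\text{ and }w_l\in W(t).$$

Since $D\in W(t)$, both $e^{tD}$ and $e^{-tD}$ lie in $\mathcal A(t)$. The condition therefore says that $f$ is orthogonal to $\mathcal A(t)$ in $L^2(F)$. By Lemma 2, this is equivalent to $E\{f(X_1)\mid\mathcal O_t\}\to0$ in $L^2$. Apply the equivalence to $f\in W(t)^\perp\subseteq\mathcal H$ and to $f=u^\top z$. ∎

### A.4 Stability in the Invisible Directions

For any regular sequence, every open interval contains a density $t$ at which the following hold along a further subsequence.

- (G1) $M$ is continuous at $t$, and $W(t)=\bigcap_{t'>t}W(t')$.
- (G2) The derivative of $\operatorname{tr}M_n$ at $t$ is bounded in $n$.
- (G3) $\widehat Q$ converges in law to a random $Q_\infty$.

Indeed, (G1) fails at only countably many points, by monotonicity and separability. Fatou's lemma gives (G2) at almost every $t$, and compactness gives (G3). We assume these conditions throughout this section. Define

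$$\Lambda_r(Q)=E_r^Q\sum_{v\text{ at depth }r-1}\|\Gamma_{ov}\|^2,\qquad\lambda_r=E\Lambda_r(Q_\infty).$$

Applying Lemma 2 at depths $r$ and $r+r'$ gives, for every $r'\geq1$,

$$\lambda_r=\lim_nE\sum_{i:\,\operatorname{dist}(1,i)=r-1}\|\Gamma_{1i}\|^2=E\Lambda_r(\Psi_{r'}Q_\infty).\tag{A5}$$

**Lemma 5 (Summable influence).** $\sum_r\lambda_r<\infty$.

*Proof.* Let $\mathcal N_R$ be the ball of radius $R$ about node 1, and put

$$\mathcal S(g',g)=\sup_R\ \limsup_nE\sum_{i\in\mathcal N_R}\langle g',\Gamma_{1i}g\rangle^2.$$

This is symmetric in $g$ and $g'$ by exchangeability.

**Step 1: Visible Directions.** The martingale $\xi_1$ jumps by $\operatorname{cov}(\varphi_1,\kappa_{ii'}\mid\mathcal O_t)/K_{ii'}$ at rate $K_{ii'}/n$. Therefore

$$\frac d{dt}\operatorname{tr}M_n(t)\ge\frac cn\,E\sum_{i\in\mathcal N_R}\sum_{i'\ne i}\|\operatorname{cov}(\varphi_1,\kappa_{ii'}\mid\mathcal O_t)\|^2.$$

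Write $\tilde\varphi_i=\varphi_i-\xi_i$. The covariance differs from $\Gamma_{1i}\xi_{i'}$ by $E(\tilde\varphi_1\langle\varphi_i,\tilde\varphi_{i'}\rangle\mid\mathcal O_t)$. Express the squared norm of this difference through two independent posterior samples, marked $(1)$ and $(2)$. Uniformly in $i$, its average over $i'$ is at most

$$C\,E\Big(\Big\|\frac1n\sum_{i'}\tilde\varphi^{(1)}_{i'}\otimes\tilde\varphi^{(2)}_{i'}\Big\|\ \Big|\ \mathcal O_t\Big).$$

The mean square of the norm inside is the left side of (A2), so it vanishes. By (G2) and Lemma 3(c),

$$\limsup_nE\sum_{i\in\mathcal N_R}\operatorname{tr}\{\Gamma_{1i}M(t)\Gamma_{1i}^*\}\le C$$

uniformly in $R$. Thus $\mathcal S(g',g)<\infty$ whenever $g$ is an eigenvector of $M(t)$ with positive eigenvalue.

**Step 2: Invisible Directions.** Let $g,g'\perp W(t_1)$ for some $t_1>t$, with $|g|\le1$. Use the labels from (A4), and put

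$$\phi(t')=\int_t^{t'}\|M_n^y(\sigma)-M_n(\sigma)\|^2\,d\sigma.$$

As a function of the density, $EG$ is nonnegative and has the derivative in Lemma 3(a). Also $\langle g,M_n(t')g\rangle\to0$ uniformly for $t'\le t_1$. So (A4) gives, uniformly on $[t,t_1]$,

$$c\,\phi\le EG+o(1)\le C\delta^2(\phi')^{1/2}+o(1).$$

For large $n$, wherever $\phi\ge\delta^4$ this implies $(1/\phi)'\le-c\delta^{-4}$. Since $1/\phi$ stays positive up to $t_1$, we must have $\phi\le C\delta^4$ at the midpoint of $[t,t_1]$. Hence $\|M_n^y-M_n\|\le C\delta^2$ somewhere in the interval. By monotonicity,

$$\langle g',M_n^y(t)g'\rangle\le C\delta^2+o(1),\tag{A6}$$

with $C$ independent of $\delta$.

For a lower bound on the same quantity, put $c_i=\langle g',\Gamma_{1i}g\rangle$ and $\mathcal S_R=E\sum_{i\in\mathcal N_R}c_i^2$. Estimate $g'(X_1)$ by $\hat g=\delta\sum_{i\in\mathcal N_R}c_iy_i$. Since $\langle g',\xi_1\rangle\to0$ in $L^2$,

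$$E\{g'(X_1)\hat g\}=\delta^2\mathcal S_R+o(1),\qquad E\hat g^2\le\delta^2\mathcal S_R+C_R\delta^4.$$

The left side of (A6) is at least $2E\{g'(X_1)\hat g\}-E\hat g^2$. Thus $\limsup_n\mathcal S_R\le C+C_R\delta^2$. Letting $\delta\to0$ gives $\mathcal S(g',g)<\infty$.

**Step 3: Remaining Directions.** By (G1), the vectors of Steps 1 and 2 span a dense subspace of $\mathcal H$. Given $\varepsilon>0$, choose a projection $\Pi$ onto finitely many of them such that $\sup_x\|(1-\Pi)\varphi(x)\|\le\varepsilon$. We have

$$\|\Gamma\|^2\le\|\Pi\Gamma\Pi\|^2+\|(1-\Pi)\Gamma\|^2+\|\Gamma(1-\Pi)\|^2.$$

The contribution $\lambda_r^\Pi$ of the first term to (A5) is summable in $r$, by Steps 1 and 2. The other two terms contribute equally, by exchangeability. By Lemma 2 we may bound them in the tree.

Let $v$ lie in the branch of a child $o'$ of the root, and let $\Gamma'_{o'v}$ be computed from that branch alone. Given $x_o$, the posterior of the branch is its own posterior tilted by $\kappa(x_o,x_{o'})$. This tilt moves the mean of $\varphi(x_v)$ by at most $C\|\Gamma'_{o'v}\|$. Hence

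$$\|(1-\Pi)\Gamma_{ov}\|\le C\varepsilon\|\Gamma'_{o'v}\|.$$

The intensity of branches is at most $C$ times the law of $\mathsf T_{r-1}(Q)$. It follows that $\lambda_r\le\lambda_r^\Pi+C\varepsilon^2\lambda_{r-1}$ for $r\geq2$, with $C$ independent of $r$ and $\varepsilon$. Take $C\varepsilon^2\le1/2$ and sum over $r$. ∎

Let $P$ be the projection of $\mathcal H$ onto $W(t)^\perp$. We measure the invisible part of a law in two ways:

$$m(Q)=\int\|P\zeta\|^2\,dQ,\qquad\ell(Q)=\sup_\psi\int\langle P\zeta,\psi(\zeta)\rangle\,dQ.$$

The supremum is over 1-Lipschitz maps $\psi:\mathcal K\to\mathcal H$ with $\|\psi\|\le1$. The second quantity controls dependence between the invisible and visible parts of a mark.

**Lemma 6 (Contraction).** *If $Q$ has mean $D$, then, with $C$ independent of $r$,*

$$\ell(\Psi_rQ)\le C\Lambda_r(Q)\,m(Q)^{1/2}+C_r\,m(Q),\tag{A7}$$

$$m(\Psi_rQ)\le C\Lambda_r(Q)\,m(Q)+C_r\{\ell(Q)+m(Q)\}\,m(Q)^{1/2}.\tag{A8}$$

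*Proof.* **Step 1: Linearization.** Write $\xi_o=U_\tau/H_\tau$, where $U_\tau(\zeta)=\int\varphi(x_o)k_\tau\,dF^{n_\tau}$. The map $U_\tau$ is multilinear in the marks and extends to $\mathcal H^N$. By Lemma 4 and induction from the leaves, $PU_\tau=0$ whenever all marks lie in $W(t)$. With $a_l=P\zeta_l$, it follows that $\|PU_\tau(\zeta)\|\le C^{|\tau|}\sum_l\|a_l\|$.

Attaching a further leaf with mark $g$ to a node $v$ at depth $r-1$ changes $U_\tau$ into

$$H_\tau\big(\Gamma_{ov}g+\langle\xi_v,g\rangle\xi_o\big).\tag{A9}$$

Apply the preceding bound with and without such a leaf, taking $g\in W(t)$. This gives

$$\|P\xi_o\|+\|P\Gamma_{ov}(1-P)\|_{\rm op}\le C^{|\tau|}\sum_l\|a_l\|.\tag{A10}$$

Now expand the identity $PU_\tau(\zeta_1-a_1,\dots,\zeta_N-a_N)=0$. Let a superscript $(l)$ denote the tree with leaf $l$ deleted. Applying (A9) and (A10) to those trees yields

$$PU_\tau(\zeta)=\sum_lH^{(l)}P\Gamma^{(l)}_{o\,v(l)}a_l+R_\tau,\qquad\|R_\tau\|\le C^{|\tau|}\sum_{l\ne l'}\|a_l\|\,\|a_{l'}\|.\tag{A11}$$

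Because only distinct leaves are paired, $\int\|R_\tau\|^2dQ^N\le C^{|\tau|}m(Q)^2$.

**Step 2: Integration.** For bounded $\psi:\mathcal K\to\mathcal H$,

$$\int\langle P\zeta,\psi(\zeta)\rangle\,d\Psi_rQ=\sum_\tau c_\tau\int\langle PU_\tau,\psi(\xi_o)\rangle\,dQ^N.$$

Insert (A11), and reindex by the tree without leaf $l$, using $d\cdot t^d/d!=t\cdot t^{d-1}/(d-1)!$. The linear terms contribute

$$t\,E_r^Q\sum_{v\text{ at depth }r-1}\int\Big\langle P\Gamma_{ov}P\zeta,\ \psi\Big(\xi_o+\frac{\Gamma_{ov}\zeta}{\langle\xi_v,\zeta\rangle}\Big)-\psi(\xi_o)\Big\rangle\,Q(d\zeta).\tag{A12}$$

Subtracting $\psi(\xi_o)$ is allowed because $\int P\zeta\,dQ=PD=0$.

**Step 3: The Two Bounds.** If $\psi$ is bounded by 1 and 1-Lipschitz, the integrand in (A12) is at most $C\|\Gamma_{ov}\|^2\|P\zeta\|$. The remainders contribute at most $C_rm(Q)$. This proves (A7).

For (A8), take $\psi=P$. By (A10) and the Cauchy–Schwarz inequality, the remainders contribute at most $C_rm(Q)^{3/2}$. The integrand in (A12) equals

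$$\frac{\|P\Gamma_{ov}P\zeta\|^2}{\langle\xi_v,\zeta\rangle}+\Big\langle P\zeta,\ \frac{\Gamma_{ov}^*P\Gamma_{ov}(1-P)\zeta}{\langle\xi_v,\zeta\rangle}\Big\rangle.$$

The first term contributes at most $C\Lambda_r(Q)m(Q)$. The integral of the second is at most $C\|P\Gamma_{ov}(1-P)\|_{\rm op}\,\ell(Q)$. By (A10), it contributes at most $C_r\ell(Q)m(Q)^{1/2}$. ∎

**Proposition 2.** *Assume (G1)–(G3), and let $\varepsilon>0$. There are an open set $\mathcal U$ with $\operatorname{pr}(Q_\infty\in\mathcal U)>1-\varepsilon$ and a constant $C$ with the following property. For all labels of strength $\delta\ge0$ and all unit vectors $u\perp V(t)$,*

$$E\Big[\mathbf 1(\widehat Q^y\in\mathcal U)\,\{E(u^\top Z_1\mid\mathcal O_t,y)\}^2\Big]\le C(\delta^2+n^{-1/2}).$$

*Proof.* **Step 1: A Contracting Neighbourhood.** For any law $Q$, put $m_r=m(\Psi_rQ)$. Apply (A8) at depth $r$ to $\Psi_{r'+1}Q$, and (A7) at depth $r'$ to $\Psi_1Q$. This gives

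$$m_{r+r'+1}\le\Theta(Q)\,(m_1+m_{r'+1}),\tag{A13}$$

where

$$\Theta(Q)=C\Lambda_r(\Psi_{r'+1}Q)+C_r\Lambda_{r'}(\Psi_1Q)+C_{r,r'}(m_1+m_{r'+1})^{1/2}.$$

The function $\Theta$ is Lipschitz, being built from local statistics. The law $Q_\infty$ has mean $D$ and support in $W(t)$, so its $m_r$ all vanish by (A10). By (A5),

$$E\Theta(Q_\infty)=C\lambda_r+C_r\lambda_{r'}.$$

Lemma 5 lets us choose first $r$ and then $r'$ so that this is less than $\varepsilon/8$. Put $\mathcal U=\{\Theta<1/8\}$, which has the required probability by Markov's inequality. Let $\omega$ be a Lipschitz function that equals 1 on $\mathcal U$ and vanishes where $\Theta\ge1/4$.

**Step 2: Self-Consistency.** Put

$$\mu=\big\|\omega(\widehat Q^y)P\xi_1^y\big\|_{L^2},\qquad\mu_r^2=E\{\omega(\widehat Q^y)^2m(\Psi_r\widehat Q^y)\}.$$

Lemma 2 with $\Phi=\|P\xi_o\|$ shows that $\mu_1$, $\mu_{r'+1}$ and $\mu_{r+r'+1}$ are each within $Ce_n$ of $\mu$. By (A13),

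$$\mu_{r+r'+1}^2\le(\mu_1^2+\mu_{r'+1}^2)/4.$$

Hence $\mu\le2^{-1/2}\mu+Ce_n$, so both $\mu$ and $\mu_1$ are at most $Ce_n$.

**Step 3: Latent Positions.** In $\mathsf T_1(\Psi_1Q)$, the numerator of the posterior mean of $u^\top z_o$ is multilinear in the marks. By Lemma 4 it vanishes when they all lie in $W(t)$. This posterior mean therefore has second moment at most $Cm(\Psi_1Q)$. Lemma 2 at depth 2 now bounds the square root of the desired expectation by $C\mu_1+Ce_n\le Ce_n$. ∎

### A.5 Proof of Theorem 2

We work along a regular sequence, at a density $t$ that is not a jump point of $V$. For part (b) and the bound in part (c), it suffices to show that every subsequence has a further subsequence on which they hold. We may therefore choose $t'>t$ with $V(t')=V(t)$ at which (G1)–(G3) hold, and give the statistician $\mathcal O=\mathcal O_{t'}$.

**Step 1: The Bound in Part (c).** Condition on any randomization in $h$, and put $\bar f=n^{-1}\sum_ih_iu^\top Z_i$. Averaging $h_iu^\top Z_i$ over the pins estimates $\bar f$ with mean squared error at most $Cn^{-1/2}$. The posterior mean does at least as well, so $\bar f-E(\bar f\mid\mathcal O)=O_p(n^{-1/4})$. By the Cauchy–Schwarz inequality and Proposition 2 with $\delta=0$,

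$$\{E(\bar f\mid\mathcal O)\}^2\le\frac1n\sum_i\{E(u^\top Z_i\mid\mathcal O)\}^2=O_p(n^{-1/2}).$$

**Step 2: The Likelihood Ratio.** Fix the active columns. Put $b=\max_j\|\beta_j\|$ and $\Delta=\max_j\Delta(\beta_j)\geq b^2$, and suppose that $\Delta\to0$. Let $p_\beta(\cdot\mid x)$ be the law of the $s$ active covariates at a node of type $x$, and let $p_0$ be this law when $\beta=0$. Each value of $p_\beta-p_0$ is a linear combination of the $z^\top\beta_j$ with bounded coefficients, plus $O(b^2)$.

Give node $i$ an observation with law $2p_\beta(\cdot\mid X_i)-p_0$, revealed at an independent uniform time in $(0,1)$. Run this process until time $1/2$. Filling in the unrevealed nodes with draws from $p_0$ reproduces the covariates, so this experiment is at least as informative as the original one.

Let $y(\sigma)$ be the observations revealed by time $\sigma$, with blanks elsewhere. These are labels of strength $Cb$. Let $L_\sigma$ be the likelihood ratio of the observations up to time $\sigma$ against $\beta=0$. Let $\theta$ be the first time at which $\widehat Q^{y(\sigma)}\notin\mathcal U$, or $1/2$ if there is no such time.

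By Doob's inequality and Lemma 3(b), $\sup_{\sigma\le1/2}d_2(\widehat Q^{y(\sigma)},\widehat Q)\to0$ in probability. Since $\mathcal U$ is open, $\liminf\operatorname{pr}(\theta=1/2)\ge1-\varepsilon$.

Each unrevealed node is revealed at rate at most 2. The chain rule, the chi-squared bound on Kullback–Leibler divergence and Proposition 2 give

$$\begin{aligned}E\log L_\theta&\le Cnb^4+Cn\sum_{j\in S}\int_0^{1/2}E\Big[\mathbf 1(\widehat Q^{y(\sigma)}\in\mathcal U)\{E(Z_1^\top\beta_j\mid\mathcal O,y(\sigma))\}^2\Big]d\sigma\\&\le Cn\Big\{\max_j\|P_V\beta_j\|^2+b^2(b^2+n^{-1/2})\Big\}\\&\le C(n\Delta^2+n^{1/2}\Delta).\end{aligned}$$

Pinsker's inequality gives $E|\log L_\theta|\le E\log L_\theta+(2E\log L_\theta)^{1/2}$. As $\varepsilon$ is arbitrary, under the alternative we have

$$\log L_{1/2}=o_p(\log q)\ \text{ if }n\Delta^2=o(\log q),\qquad\log L_{1/2}=o_p(1)\ \text{ if }n\Delta^2\to0.\tag{A14}$$

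**Step 3: Part (b).** Let $\operatorname{pr}_0$ be the law with no active column. For each placement of the coefficients,

$$\operatorname{pr}(\widetilde S=S)\le\operatorname{pr}(L_{1/2}>q^{1/2})+q^{1/2}\operatorname{pr}_0(\widetilde S=S).$$

The first term does not depend on the placement and vanishes by (A14). The second averages to at most $q^{1/2}/\binom qs$, which tends to zero.

**Step 4: Edge Screening.** This step holds at every density. With probability tending to one,

$$\|A_t\|_F^2\asymp n,\qquad\sum_i(\deg i)^2\le Cn,\qquad\|A_t\|_{\rm op}\le\max_i\deg i\le\log n.$$

Let $\widetilde A$ be $A_t$ with rows and columns centred. Write $Y_{\cdot j}=p_j+\varepsilon_j$, where $p_j=E(Y_{\cdot j}\mid X)$. Then

$$T_j=p_j^\top\widetilde Ap_j+2p_j^\top\widetilde A\varepsilon_j+\varepsilon_j^\top\widetilde A\varepsilon_j.$$

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For independent centred entries in $[-1,1]$, with probability at least $1-2e^{-x}$, the form $\varepsilon^\top\widetilde A\varepsilon$ is within an absolute constant times $\|\widetilde A\|_Fx^{1/2}+\|\widetilde A\|_{\rm op}x$ of its mean.

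Here the mean is $O(1)$. Take $x=2\log q$ and use Assumption 3. With probability tending to one, the last term is at most $C_0\|A_t\|_F(\log q)^{1/2}$ in absolute value for every $j$. Since $\widetilde Ap_j=0$ for $j\notin S$, no inactive covariate is selected. Hoeffding's inequality bounds all the middle terms by $C(n\log q)^{1/2}$.

For the first term, consider the functions $z\mapsto\operatorname{logit}^{-1}(\gamma+z^\top\beta)/\|\beta\|$, centred under $F$. Together with their limits as $\beta\to0$, they form a compact set of continuous functions, and none is identically zero by Assumption 2. Uniformly over this set,

$$\frac1n\sum_{i,i'}(A_t)_{ii'}g(Z_i)g(Z_{i'})\to t\sum_{N\ge0}\frac{\|E\{e^{\alpha_1}g(Z_1)Z_1^{\otimes N}\}\|^2}{N!}$$

in probability. If the limit were zero, polynomial approximation would give $E\{e^{\alpha_1}g(Z_1)^2\}=0$, which is impossible. Empirical centring changes the left side by $o_p(1)$ uniformly. Thus $p_j^\top\widetilde Ap_j\ge cn\|\beta_j\|^2$ for all $j$, and edge screening selects every $j$ with $\|\beta_j\|^2\ge C\rho_n$.

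**Step 5: The Working Posterior.** We use the mixture prediction argument of Yang and Barron (1999). Give the edges uniform time stamps in $(0,1)$, so that the training graph is distributed as $A_{\eta t}$. Compare the law of this edge process given the pins with its law under the working prior.

The expected divergence is $o(n)$. Indeed, the pins contribute $O(n^{1/2})$ by (A1). For any $\varepsilon>0$, the prior charges a pair within Wasserstein distance $\varepsilon$ of $(t,F)$. Coupling the types bounds the remaining divergence by $C_\varepsilon+Cn\varepsilon^2$.

At time $\eta$ the two laws have edge rates $tK_{ii'}/n$ and $\widehat K_{ii'}/n$, where $K$ is computed from $\mathcal O_{\eta t}$. Both rates are at most $C/n$. The chain rule therefore gives

$$\int_0^1E(\widehat K_{12}-tK_{12})^2\,d\eta\to0.$$

**Step 6: The Scores Span the Visible Subspace.** Write $M=M(\eta t)$, and compute the $\xi_i$ from $\mathcal O_{\eta t}$. Almost every $\eta t$ is a continuity point of $M(\cdot)$. Step 5, (A2) and Lemma 3(c) give

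$$\frac1n\sum_{i}\varphi_{i}\widehat K_{ii_l}=\frac tn\sum_{i}\varphi_{i}\langle\xi_{i},\xi_{i_l}\rangle+o_p(1)=tM\xi_{i_l}+o_p(1).$$

Given the types, the training graph, $\eta$ and $N$, the $A^{(l)}$ are independent Poisson multigraphs with means $(1-\eta)t\kappa_{ii'}/(Nn)$. It follows that $\|h\|^2=O_p(n)$. By the Poincaré inequality, the vector $a=n^{-1}\sum_ih_iZ_i$ has conditional variance $O(1/n)$. Centring $h$ has no first-order effect, since $EZ_i=0$. The uniform law of large numbers now gives

$$a=a^*+o_p(1),\qquad a^*=c_{\eta,N}\int z\prod_{l=1}^N(M\xi_{i_l})(x)\,F(dx),\qquad c_{\eta,N}=\{(1-\eta)t^2/N\}^N.$$

Given the types, network and pins, the vectors $a^*$ for different scores are bounded, independent and identically distributed. Average over $i_1,\dots,i_N$ and apply Lemma 3(c). Their conditional second moment converges in probability to the matrix $\Xi$ defined by

$$u^\top\Xi u=\int_0^1\sum_{N\ge1}2^{-N}c_{\eta,N}^2\Big\|\int u^\top z\,\{M(\eta t)^{3/2}\varphi(x)\}^{\otimes N}F(dx)\Big\|^2d\eta.$$

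By Lemma 4 and $EZ_i=0$, this vanishes only if $u\perp V(\eta t)$ for almost every $\eta$. Since $V(\eta t)=V(t)$ for $\eta$ near 1, $\Xi$ is positive definite on $V(t)$.

Given $\varepsilon>0$, Chebyshev's inequality therefore supplies a fixed $J$ with the following property. With probability at least $1-\varepsilon-o(1)$, each $u\in V(t)$ satisfies $|a^\top u|\ge c\|u\|$ for one of the first $J$ scores. By Step 1, these scores also satisfy $\|(I-P_V)a\|=O_p(n^{-1/4})$. Normalizing one of them, chosen at random, proves the last claim of part (c).

**Step 7: Part (a).** By Hoeffding's inequality and a union bound, with probability at least $1-2q^{-6}$,

$$|h^\top\varepsilon_j|\le2\|h\|(\log q)^{1/2}$$

for all scores and all columns. Since the scores are centred, no inactive covariate is selected.

Expand the logistic function about $\gamma_j$ and use Step 6. With probability at least $1-2\varepsilon-o(1)$, each $j$ has a score among the first $J$ for which $\|h\|^2\le Cn$ and

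$$n^{-1}|h^\top p_j|\ge c\|P_V\beta_j\|-C(n^{-1/4}\|\beta_j\|+\|\beta_j\|^2).$$

If $j\in S$ is missed by edge screening, then $\|\beta_j\|^2\le C\rho_n$. The subtracted term is then $O(\rho_n)$, while $\|P_V\beta_j\|/\rho_n\to\infty$ uniformly over such $j$. Score screening selects all of them. As $\varepsilon$ is arbitrary, part (a) follows.

**Step 8: Large Densities.** Rounding the types to an $\varepsilon$-net gives

$$I(X;A_t\mid\mathrm{pins})\le I(X;A_t)\le n(C_\varepsilon+Ct\varepsilon^2).$$

Lemma 3(a) with $y=X$, together with monotonicity, then shows that $M(t)\to\int\varphi\otimes\varphi\,dF$ as $t\to\infty$. Thus $\lim_nE\|\varphi_1-\xi_1\|^2\to0$.

By Assumption 2, $\varphi$ is injective on the compact set $\mathcal X$, so its inverse is uniformly continuous. The posterior mean squared error for $Z_1$ therefore also tends to zero. Hence $\Sigma(t)\to EZ_1Z_1^\top$, and $V(t)=\mathbb R^k$ for large $t$. ∎

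### A.6 Proof of Theorem 1

**Step 1: The Threshold.** Consider one covariate with intercept zero. Let $\mathrm{TV}_n(t,u)$ be the total variation distance between the laws of $(A_t,Y_{\cdot1})$ under $\beta_1=n^{-1/3}u$ and $\beta_1=0$. It increases with $t$, by thinning. Define

$$t_n^*=\inf\Big\{t>0:\min_{\|u\|=1}\mathrm{TV}_n(t,u)\ge1/2\Big\}.$$

Along a regular sequence, put $t^*=\inf\{t>0:V(t)=\mathbb R^k\}$, which is finite.

If $t<t^*$ is not a jump point, choose a unit vector $u\perp V(t)$. Then $n\Delta^2=n^{-1/3}$, and (A14) gives $\mathrm{TV}_n(t,u)\to0$.

If $t>t^*$, append $n-1$ independent noise columns. Theorem 2(a) then gives $\mathrm{TV}_n(t,u)\to1$ uniformly in $u$.

Hence $t_n^*\to t^*$ along every regular sequence. Since every subsequence contains a regular one, $\limsup t_n^*<\infty$.

**Step 2: The Boundaries.** It suffices to prove both parts along regular sequences. If $t>t^*$, then $\Delta(\beta)\asymp\|\beta\|$, and Theorem 2(a,b) gives part (b).

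If $t<t^*$, Step 4 of Section A.5 gives the upper bound in part (a). For the lower bound, choose $t'\in(t,t^*)$ that is not a jump point, and take one active coefficient $b_nu$, where $u\perp V(t')$ is a unit vector. Then $\Delta=b_n^2$. If $b_n=o(\rho_n^{1/2})$, Theorem 2(b) shows that the risk tends to one at density $t'$. By thinning, the same holds at density $t$. ∎

### A.7 Proof of Proposition 1

At a continuity point of $M$, Lemma 4 shows that $\mathcal A(t)$ is closed under $g\mapsto\int\kappa(\cdot,x)g(x)F(dx)$. Thus $\mathcal A_0\subseteq\mathcal A(t)$ and $V_0\subseteq V(t)$. Continuity points accumulate at zero and $V$ is increasing, so the inclusion holds for all $t>0$.

Now let $t\max\kappa<1$ and $u\perp V_0$. The tree $\mathsf T_r(Q)$ reaches depth $r-1$ with probability at most $(t\max\kappa)^{r-1}$. If it does not reach that depth, the posterior density of the root lies in $\mathcal A_0$, and the posterior mean of $u^\top z_o$ is zero. Lemma 2 gives

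$$u^\top\Sigma(t)u\le C(t\max\kappa)^{r-1}$$

for every $r$, so $u\perp V(t)$. The claims about $t_n^*$ follow from Step 1 of Section A.6. ∎
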